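\documentclass[11pt,reqno]{amsart}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,mathtools}
\usepackage[round,authoryear]{natbib}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\Ent}{\mathrm H}
\newcommand{\hQ}{\widehat Q}
\newcommand{\eact}{\varepsilon_{\mathrm{act}}}
\newcommand{\ecrit}{\varepsilon_{\mathrm{crit}}}
\newcommand{\ebell}{\varepsilon_{\mathrm{bell}}}
\newcommand{\ekl}{\varepsilon_{\mathrm{KL}}}
\newcommand{\av}[1]{\langle #1\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
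\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{Global convergence of Soft Actor-Critic with experience replay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Soft actor-critic, experience replay, entropy regularisation, off-policy learning, sample complexity}

\begin{document}

\begin{abstract}
Soft Actor-Critic (SAC) takes one gradient step per iteration towards a Gibbs target, on replayed states and without importance weights. When parameters are shared between states, this step need not decrease the cost. We prove that SAC nevertheless converges globally. For linearly parametrised actors with a strongly convex actor loss, a small constant step size and any sufficiently long buffer, the last iterate converges geometrically up to approximation errors. No mirror-descent target is needed. The proof shows that the actor outperforms the average policy in its own buffer. Coverage of the states would not be enough: we construct a three-state problem, with exact critics and no approximation error, on which SAC oscillates forever if the replay law is frozen. Finally, for the fully sampled algorithm with a finite buffer, a linear temporal-difference critic and a target network, we prove the last-iterate rate $\mathcal O(N^{-1}\log^2N)$ up to approximation errors. This rate is optimal up to the logarithms.
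\end{abstract}

\maketitle

\section{Introduction}
Reinforcement learning (RL) is concerned with minimising a long-run cost when the dynamics can only be observed through interaction. Since interaction is expensive, many algorithms for continuous control store their transitions in a replay buffer and train on them repeatedly \citep{lin,ddpg}. Soft Actor-Critic (SAC) \citep{sac} is a standard method of this kind for entropy regularised problems. In each iteration it makes one temporal-difference (TD) update of the critic and one gradient update of the actor. The actor loss is the reverse Kullback--Leibler (KL) divergence to the Gibbs measure of the critic, averaged over replayed states.

Neither of the two classical arguments for convergence applies to this procedure. It is not policy iteration, because the actor loss is never minimised. It is not a policy gradient method either, because the policy gradient averages over the occupancy measure of the current policy \citep{sutton}, whereas the buffer was filled by older policies. For a tabular actor the second point is harmless, as the state distribution only rescales the step at each state. With shared parameters, a step which improves the policy at frequently replayed states may damage it at the states that matter, and the cost can increase however small the step is.

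\citet{zv} recently formalised SAC for squashed Gaussian actors with a linear mean, and found a curvature condition on the critic under which the actor loss is strongly convex. After replacing the Gibbs target by a slowly moving mirror-descent target, they obtained a best-iterate rate of $\mathcal O(N^{-1/5})$ up to approximation errors. For the Gibbs target, which is the one SAC uses, their bound on the tracking error does not vanish and yields no convergence. Their analysis uses exact gradients and a critic oracle, and they leave sampling and critic dynamics as open problems.

This paper treats all three points: the Gibbs target, sampling and a learned critic. The main observation is that the replay law is not an arbitrary distribution. It is a mixture of the occupancy measures of the actor's own past policies, and each component is exactly the measure under which the performance difference lemma compares that past policy with the present one. We deduce that recent policies are on average better than the policies in the buffer, by a fixed fraction of their suboptimality. As they enter the buffer, its average suboptimality contracts. The argument does not require any single step to be an improvement.

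\section{Related works}
We review the three lines of research closest to our results.

\textbf{Entropy regularised actor-critic.}
Besides \citet{zv}, global guarantees are available for methods that update the policy separately at each state. These include Fisher--Rao and Wasserstein flows \citep{fisher,wpg}, mirror descent with a TD critic \citep{zss} and tabular actor-critic \citep{labbi}. For shared parameters, \citet{br} prove global convergence of the \emph{on-policy} gradient method when the class is closed under policy improvement and the improvement problem is well behaved. Our structural hypotheses are of the same type, but the update we study is not a policy gradient.

\textbf{Off-policy updates and replay.}
The uncorrected off-policy actor goes back to \citet{degris}. Its global convergence is known for tabular policies \citep{laroche,zhang}, and \citet{zhang} include a tabular SAC. \citet{hamza} obtain last-iterate sample complexity bounds for a tabular off-policy actor-critic. With function approximation, \citet{imani} and \citet{liu} give counterexamples in which the policy class cannot act optimally at all states at once, and they propose reweighting the states. Our counterexample has no such defect. Other analyses work in regimes where the distribution mismatch is small. \citet{wang} bound it for on-policy data as $\gamma\to1$, and \citet{dicastro} use a buffer of fixed size with vanishing step sizes, so that the stored data become on-policy. \citet{kumar} replay data for the critic only. We study the opposite regime, in which the actor can cross its whole parameter set within the lifetime of one stored sample. We know of no earlier global convergence theorem for the SAC update with shared parameters in this regime.

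\textbf{Techniques.}
We rely on the performance difference lemma \citep{kl} and on the regret analysis of projected gradient descent \citep{zinkevich}. \citet{awr} model a buffer as a mixture of past policies in order to derive a surrogate objective. \citet{atac} combine a no-regret actor with the performance difference lemma under the data distribution to improve on a fixed behaviour policy. Lemma~\ref{lem:replay} is related to both ideas. The link between KL regularisation and averaged critics is explained by \citet{vieillard}. Our critic analysis views a target network as fitted value iteration \citep{ms,ccm}, and couples it to the actor by a small-gain argument, as in \citet{og}.

\section{Contributions}
\begin{itemize}
\item We prove that SAC with the Gibbs target and one actor step per iteration converges from every initialisation, in the last iterate and up to approximation errors (Theorem~\ref{thm:main}). The rate is geometric for exponentially weighted and first-in-first-out buffers, and polynomial when no data are ever discarded. The result holds under the curvature condition of \citet{zv}, and it also allows a learned diagonal covariance.

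\item We show that the origin of the replayed states matters. Under the same hypotheses, and with all approximation errors equal to zero, SAC with a frozen replay law of full support can fail to converge for every small step size (Theorem~\ref{thm:cycle}).

\item We analyse the single-loop stochastic algorithm, in which the actor and a TD critic reuse samples from one finite buffer. After $N$ episodes its last iterate has error $\mathcal O(N^{-1}\log^2N)$ up to approximation errors (Theorem~\ref{thm:sampled}). No algorithm can improve on $N^{-1}$ (Proposition~\ref{prop:lower}).
\end{itemize}

\section{Entropy Regularised MDPs}
Let $S$ be a Polish space, let $A=(-1,1)^M$ and let $\Lambda$ be the uniform probability measure on $A$. We are given a transition kernel $P\in\mathcal P(S|S\times A)$, a bounded measurable cost $c$, a discount factor $\gamma\in(0,1)$, a temperature $\tau>0$ and an initial law $\rho\in\mathcal P(S)$. Write $\Ent(\nu):=-\KL(\nu|\Lambda)$. The value functions of a policy $\pi$ are
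\[
V^\pi(s)=\E^\pi_s\sum_{n\ge0}\gamma^n\big(c(s_n,a_n)-\tau\Ent(\pi(\cdot|s_n))\big),\qquad
Q^\pi(s,a)=c(s,a)+\gamma\int_SV^\pi(s')P(ds'|s,a).
\]
We put $V^\pi(\rho)=\int V^\pi d\rho$. The occupancy measure of $\pi$ is $d^\pi=(1-\gamma)\sum_{n\ge0}\gamma^n\rho P_\pi^n$, where $P_\pi$ is the state kernel under $\pi$. In particular $d^\pi\ge(1-\gamma)\rho$. There is an optimal policy $\pi^*$, and its log-density with respect to $\Lambda$ is bounded \citep[Appendix~B]{fisher}.

\section{Soft Actor Critic and Experience Replay}
The Gibbs target of a bounded function $Q$ is the policy $\pi_Q(da|s)\propto e^{-Q(s,a)/\tau}\Lambda(da)$. For every $\nu\in\mathcal P(A)$,
\begin{equation}\label{eq:gibbs}
\tau\KL(\nu|\pi_Q(\cdot|s))=\int_AQ(s,a)\nu(da)-\tau\Ent(\nu)+\tau\log\int_Ae^{-Q(s,a)/\tau}\Lambda(da).
\end{equation}
The actor loss at iteration $n$ is this divergence integrated against the replay law $\rho_n$. We consider three ways of forming that law.

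\begin{definition}[Replay laws]\label{def:replay}
Let $d_k$ be the occupancy measure of the actor at iteration $k$.
\begin{itemize}
\item[(E)] \emph{Exponential weights} with rate $\chi$: $\rho_n=(1-\chi)\rho_{n-1}+\chi d_n$, where $\rho_{-1}=\rho$.
\item[(F)] \emph{First-in-first-out} with capacity $B$: $\rho_n$ is the average of the last $\min\{n+1,B\}$ measures among $d_0,\dots,d_n$. Here we put $\chi=1/B$.
\item[(H)] \emph{Full history}: $\rho_n=(n+1)^{-1}\sum_{k=0}^nd_k$.
\end{itemize}
\end{definition}

Up to a shift of the index, (E) is the model of \citet{zv}, who write $\chi\lambda$ for our $\chi$. Scheme (F) is the one usually implemented.

\section{Policy Class}
Let $\cM\subset\R^{M'}$ be compact and convex, and let $\nu_m\in\mathcal P(A)$ be defined for $m$ in a neighbourhood of $\cM$. Let $x:S\to\R^{d\times M'}$ be a measurable feature map with operator norm at most one. The actor is
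\[
\pi_w(\cdot|s)=\nu_{m_w(s)},\qquad m_w(s)=x(s)^\top w,\qquad w\in W,
\]
where $W\subset\R^d$ is a compact convex set on which $m_w(s)\in\cM$ for all $s$. We abbreviate $V^{\pi_w},Q^{\pi_w},d^{\pi_w}$ to $V^w,Q^w,d^w$. For bounded $Q$ and $\eta\in\mathcal P(S)$ define
\[
\ell_Q(s,m)=\int_AQ(s,a)\nu_m(da)-\tau\Ent(\nu_m),\qquad
J(w;Q,\eta)=\int_S\ell_Q(s,m_w(s))\,\eta(ds).
\]
By \eqref{eq:gibbs}, $J$ equals $\tau\int\KL(\pi_w|\pi_Q)\,d\eta$ up to a term that does not depend on $w$. Gradients of $\ell_Q$ are taken in $m$, and gradients of $J$ in $w$.

\begin{assumption}[Regular actor]\label{as:actor}
(a) There is $K<\infty$ with the following property. For every measurable $f:A\to[-1,1]$, the maps $m\mapsto\int f\,d\nu_m$ and $m\mapsto\Ent(\nu_m)$ are $C^2$, and on $\cM$ they are bounded by $K$ together with their gradients and Hessians. Also $\int(\log\frac{d\nu_m}{d\Lambda})^2d\nu_m\le K^2$ on $\cM$.

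(b) $\lambda_P:=\lambda_{\min}\big(\int_Sx(s)x(s)^\top\rho(ds)\big)>0$.
\end{assumption}

\begin{assumption}[Curvature]\label{as:curv}
We are given $\kappa>0$ and a convex set $\cQ$ of measurable functions on $S\times A$, bounded by $Q_{\max}$, such that $\ell_Q(s,\cdot)$ is $\kappa$-strongly convex on $\cM$ for all $Q\in\cQ$ and $s\in S$.
\end{assumption}

Some hypothesis of this kind is unavoidable, since with a single state SAC is gradient descent on $\ell_c$ and can stop at a local minimum. For Gaussian actors it follows from the condition of \citet{zv}. To state it, let $D(a)=\diag(1-a_i^2)$ and
\[
\mathcal Tf=D^{1/2}\,\nabla^2f\,D^{1/2}-2\diag(a_i\partial_if),\qquad
R_\cQ=\sup_{Q\in\cQ,\,s,\,a}\big|\mathcal T(Q(s,\cdot))(a)\big|_{\mathrm{op}}.
\]

\begin{lemma}[Examples]\label{lem:examples}
Let $\cQ$ be convex and bounded. Both of the following families satisfy Assumption~\ref{as:actor}(a).
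\begin{enumerate}
\item[(i)] \emph{Squashed Gaussians.} Let $\nu_m$ be the law of $(\tanh(\bar u_i+\sigma_iZ_i))_{i\le M}$, with $Z$ standard Gaussian and $\sigma_i>0$. Either $m=\bar u$ and $\sigma$ is fixed, or $m=(\bar u,\sigma)$. Assumption~\ref{as:curv} holds if the elements of $\cQ$ are $C^2$ in $a$ and $R_\cQ<2\tau$. For fixed $\sigma$, the minimiser of $\ell_Q(s,\cdot)$ over $\R^M$ then lies in a bounded set depending only on $\sigma$.
\item[(ii)] \emph{Histograms.} Split $A$ into $M'+1$ cells of equal volume, and let $\nu_m$ be uniform on each cell with positive masses $m_1,\dots,m_{M'},1-\sum_jm_j$. Assumption~\ref{as:curv} holds with $\kappa=\tau$, with no condition on the critics or the temperature.
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:aux}. The convexity statement for fixed $\sigma$ is due to \citet{zv}.

\section{Algorithm}
We begin with the population version of SAC. Here $\mathcal P_W$ denotes the Euclidean projection onto $W$.

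\begin{algorithm}[h]
\caption{SAC with a critic oracle}\label{alg:pop}
\begin{algorithmic}[1]
\For{$n=0,1,2,\ldots$}
\State Receive the critic $\hQ^n$ and form $\rho_n$ as in Definition~\ref{def:replay}
\State $w^{n+1}=\mathcal P_W\big(w^n-h\nabla J(w^n;\hQ^n,\rho_n)\big)$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{assumption}[Critic oracle]\label{as:oracle}
For all $n$, $\hQ^n\in\cQ$ and $|\hQ^n-Q^{w^n}|_\infty\le\ecrit$.
\end{assumption}

Under the oracle and curvature hypotheses of \citet{zv}, Assumptions~\ref{as:curv} and~\ref{as:oracle} hold with $\cQ$ the convex hull of the critics encountered.

The second algorithm has access to transitions only. It uses a linear critic $Q_\theta=\phi^\top\theta$, where $\phi:S\times A\to\R^{d'}$ is measurable with $|\phi|\le1$, and $\theta$ lies in a compact convex set $\Theta$. The target network is refreshed every $T$ iterations, as in the hard-update variant of \citet{sac}.

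\begin{algorithm}[h]
\caption{SAC from samples}\label{alg:sac}
\begin{algorithmic}[1]
\For{$n=0,1,2,\ldots$}
\State Run $\pi_{w^n}$ from $\rho$, stopping after each transition with probability $1-\gamma$
\State Store the last transition $o_n=(s_n,a_n,s_n')$ of this episode, with its cost
\State Draw $(s,a,s')$ uniformly from the last $\min\{n+1,B\}$ stored transitions
\State Draw $a'\sim\pi_{w^n}(\cdot|s')$ and put $\bar\theta=\theta^{T\lfloor n/T\rfloor}$
\State $y=c(s,a)+\gamma\big(Q_{\bar\theta}(s',a')+\tau\log\frac{d\pi_{w^n}}{d\Lambda}(s',a')\big)$
\State $\theta^{n+1}=\mathcal P_\Theta\big(\theta^n-\alpha\,(Q_{\theta^n}(s,a)-y)\,\phi(s,a)\big)$
\State $w^{n+1}=\mathcal P_W\big(w^n-h\,\widehat g(s,w^n,\theta^n)\big)$
\EndFor
\end{algorithmic}
\end{algorithm}

An episode has expected length $(1-\gamma)^{-1}$, and given the past, $s_n$ has law $d^{w^n}$.

\begin{assumption}[Sampled setting]\label{as:sampled}
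(a) $Q^w\in\cQ$ for every $w\in W$.

(b) There is $\lambda_\phi>0$ such that $\iint\phi\phi^\top\pi_w(da|s)\rho(ds)\succeq\lambda_\phi I$ for every $w\in W$.

(c) The estimator $\widehat g(s,w,\theta)$ uses fresh randomness. Its mean is $x(s)\nabla\ell_{Q_\theta}(s,m_w(s))$ and its second moment is at most $K_0^2$.
\end{assumption}

By (a), curvature is required of the true $Q$-functions only, and not of the learned critics. For squashed Gaussians, the usual reparametrised gradient satisfies (c) whenever $\phi$ has a bounded derivative in $a$.

\section{Main results}
Fix a minimiser $w^\circ$ of $w\mapsto V^w(\rho)$ on $W$, and let $\Delta(w)=V^w(\rho)-V^{w^\circ}(\rho)$. Constants denoted by $C$ can be taken polynomial in $(1-\gamma)^{-1}$, $\tau^{\pm1}$, $|c|_\infty$, $Q_{\max}$, $K$, $\kappa^{\pm1}$, $\lambda_P^{-1}$ and $\operatorname{diam}W$. For Algorithm~\ref{alg:sac} they may also depend on $d$, $d'$, $\lambda_\phi$, $K_0$ and $\max_\Theta|\theta|$.

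We measure the richness of the features by how well a single parameter can minimise the actor loss at all states simultaneously.

\begin{definition}[Actor approximation error]
\[
\cG(w,Q)=\sup_{v\in W}\int_S|\nabla\ell_Q(s,m_w(s))|^2\,d^v(ds),\qquad
\eact=\sup_{Q\in\cQ}\,\min_{w\in W}\cG(w,Q).
\]
\end{definition}

The condition $\eact=0$ is a form of closure under policy improvement. It does not require the Gibbs target to belong to the policy class. For example, by Lemma~\ref{lem:examples}(i) it holds for Gaussians with fixed $\sigma$ and $R_\cQ<2\tau$ whenever $S$ is finite, $w\mapsto(m_w(s))_{s\in S}$ is onto and $W$ is a large ball.

Our analysis rests on the next lemma. In the application, the $w^t$ are the recent iterates and the $v^k$ are the policies that filled the buffer.

\begin{lemma}[Replay inequality]\label{lem:replay}
Let Assumptions~\ref{as:actor} and~\ref{as:curv} hold. Let $(q_t)$ and $(p_k)$ be probability weights on countable sets, and let $w^t,v^k\in W$. Let $\hQ^t\in\cQ$ be such that $\bar Q=\sum_tq_t\hQ^t\in\cQ$, and put $e_t=|\hQ^t-Q^{w^t}|_\infty$ and $\eta=\sum_kp_kd^{v^k}$. If $\bar w\in W$ satisfies $\cG(\bar w,\bar Q)\le\eact$, then
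\begin{align*}
(1-\gamma)\Big(\sum_tq_t\Delta(w^t)-\sum_kp_k\Delta(v^k)\Big)
&\le\sum_tq_t\big(J(w^t;\hQ^t,\eta)-J(\bar w;\hQ^t,\eta)\big)\\
&\quad+K\sum_tq_te_t|w^t-\bar w|+\frac1\kappa\Big(\eact+K^2\sum_tq_te_t^2\Big).
\end{align*}
\end{lemma}
The proof is in Appendix~\ref{app:replay}.

No density ratio appears, and the $w^t$ may be far from the $v^k$. The first sum on the right is the regret of the actor on its own losses. Gradient descent has small regret however fast these losses change, so there is no target to track. By strong convexity, the exponentially weighted regret is in fact \emph{negative}, at most a negative multiple of $\sum_tq_t|w^t-\bar w|^2$ up to error terms. The same sum bounds $\sum_tq_t\Delta(w^t)$ from above, up to a constant factor and error terms. Hence the recent iterates beat the buffer by a fixed factor, which leads to our main theorem.

\begin{theorem}[Global convergence of SAC]\label{thm:main}
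Let Assumptions~\ref{as:actor}, \ref{as:curv} and~\ref{as:oracle} hold. There is $C<\infty$ such that, if $0<h\le1/C$ and $0<\chi\le h/C$, then Algorithm~\ref{alg:pop} with replay \textup{(E)} or \textup{(F)} satisfies, for all $w^0\in W$ and $n\ge0$,
\[
\Delta(w^n)+|w^n-w^\circ|^2+\cG(w^n,\hQ^n)\le C\big(e^{-\chi n/C}+\eact+\ecrit^2\big).
\]
With replay \textup{(H)} and $0<h\le1/C$, the same bound holds with $(1+hn)^{-1/C}$ in place of $e^{-\chi n/C}$.
\end{theorem}
The proof is in Appendix~\ref{app:main}.

The only condition on the buffer is a \emph{lower} bound on its length, and neither $h$ nor $\chi$ depends on the desired accuracy. By strong convexity, the tracking error $J(w^n;\hQ^n,\rho_n)-\min_wJ(w;\hQ^n,\rho_n)$ is at most $(2\kappa)^{-1}\int|\nabla\ell_{\hQ^n}(s,m_{w^n}(s))|^2\rho_n(ds)$, so it obeys the same bound. In this regime, therefore, the non-vanishing term in the Gibbs tracking bound of \citet{zv} can be replaced by approximation errors. Their mirror-descent target does play a role here, but only in the proof: up to initialisation it is $\pi_{\bar Q}$ for geometric weights $q_t$.

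Theorem~\ref{thm:main} compares the actor with the best policy in its class. Under the concentrability condition of \citet{zv}, we can also compare it with $\pi^*$. Let
\[
\ekl=\sup_{Q\in\cQ}\,\sup_\eta\,\min_{w\in W}\int_S\KL(\pi_w(\cdot|s)|\pi_Q(\cdot|s))\,\eta(ds),
\]
where $\eta$ ranges over finite mixtures of the measures $d^v$, $v\in W$. This is a uniform version of their Gaussian approximation error, which they evaluate along the trajectory.

\begin{corollary}\label{cor:opt}
In Theorem~\ref{thm:main}, use replay \textup{(E)} or \textup{(F)} and a squashed Gaussian actor with fixed $\sigma$. Suppose that $R_\cQ<2\tau$ and $|dd^{\pi^*}/d\rho|_{L^2(\rho)}\le A_2$. Then
\[
V^{w^n}(\rho)-V^{\pi^*}(\rho)\le CA_2\big(e^{-\chi n/C}+\ekl^{1/2}+\ecrit\big).
\]
\end{corollary}
The proof is in Appendix~\ref{app:cor}.

\citet{zv} use two properties of the replay law: it dominates a multiple of $\rho$, and it changes slowly. The next result shows that these two properties cannot give convergence for the Gibbs target.

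\begin{theorem}[Failure under a frozen replay law]\label{thm:cycle}
For every $\gamma\in(0,1)$, $\tau>0$ and $\sigma>0$, there are a three-state MDP with $M=1$, a law $\rho$ of full support, and a squashed Gaussian actor with scale $\sigma$ whose parameter set $W$ is a ball in $\R^2$, with the following properties.
\begin{enumerate}
\item[(i)] With $\cQ$ the convex hull of $\{Q^w:w\in W\}$, we have $\lambda_P>0$, $R_\cQ<2\tau$ and $\eact=0$.
\item[(ii)] Run Algorithm~\ref{alg:pop} with $\hQ^n=Q^{w^n}$ and $\rho_n=\rho$ for all $n$. For all $w^0$ in a non-empty open set and all sufficiently small $h>0$, the iterates do not converge, and $\inf_n\Delta(w^n)>0$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:cycle}.

On this MDP, scheme (E) converges exactly for every small $\chi>0$ and fails at $\chi=0$. The failure is not caused by bootstrapping, noise or lack of expressiveness. The actor follows a stable limit cycle of van der Pol type.

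We now remove the oracle. Let $\mathcal B^wQ(s,a)=c(s,a)+\gamma\int\ell_Q(s',m_w(s'))P(ds'|s,a)$ be the soft Bellman operator of $\pi_w$, and let
\[
\ebell=\sup_{w\in W,\ \theta\in\Theta}\ \min_{\theta'\in\Theta}|Q_{\theta'}-\mathcal B^wQ_\theta|_\infty
\]
be the inherent Bellman error \citep{ms}. It vanishes for linear MDPs when $\Theta=\{\theta:|Q_\theta|_\infty\le(|c|_\infty+\tau K)/(1-\gamma)\}$.

\begin{theorem}[Sample complexity of SAC]\label{thm:sampled}
Let Assumptions~\ref{as:actor}, \ref{as:curv} and~\ref{as:sampled} hold. There is $C<\infty$ such that, if
\[
\alpha\le1,\qquad \alpha T\ge C,\qquad hT\le1/C,\qquad hB\ge C,
\]
then Algorithm~\ref{alg:sac} satisfies, for all $(w^0,\theta^0)\in W\times\Theta$ and $N\ge0$,
\[
\E\big[\Delta(w^N)+|w^N-w^\circ|^2\big]\le C\Big(e^{-N/(CB)}+\alpha+\frac{\log B}B+\eact+\ebell^2\Big).
\]
In particular, for large $N$ the choices $B=\lfloor N/(C\log N)\rfloor$, $h=C/B$, $T=\lfloor B/C^2\rfloor$ and $\alpha=C/T$ give
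\[
\E\Delta(w^N)=\mathcal O\big(N^{-1}\log^2N+\eact+\ebell^2\big).
\]
\end{theorem}
The proof is in Appendix~\ref{app:sampled}.

The four timescales $1/\alpha$, $T$, $1/h$ and $B$ need to be separated only by constant factors. The dependence created by reusing stored transitions is accounted for in the bound. The resulting rate cannot be improved by more than logarithmic factors.

\begin{proposition}[Lower bound]\label{prop:lower}
Fix $\gamma$, $\tau$ and $\sigma$. For each $N\ge1$ there are two MDPs, sharing a squashed Gaussian actor and a critic class, which satisfy the assumptions of Theorem~\ref{thm:sampled} with $\eact=\ebell=0$ and with constants independent of $N$. On at least one of them, any given algorithm which outputs $\widehat w\in W$ after $N$ episodes has $\E\Delta(\widehat w)\ge1/(CN)$, where $C$ depends only on $\gamma,\tau,\sigma$.
\end{proposition}
The proof, a standard two-point argument, is in Appendix~\ref{app:aux}.

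\section{Conclusion and limitations}
We have shown that SAC, with its original Gibbs target and uncorrected replay, converges globally when the actor loss is strongly convex, and that its sampled version attains the optimal rate up to logarithms and approximation errors. The proof uses the fact that the buffer was generated by the actor itself, and Theorem~\ref{thm:cycle} shows that coverage is no substitute for this.

The actor and critic are linear in their parameters, and for Gaussian actors the curvature hypothesis excludes strongly multimodal critics. Stored states follow the discounted occupancy measure, so episodes must be terminated in accordance with $\gamma$. We do not model twin critics or automatic temperature tuning, and we have not optimised the constants. Finally, we do not know whether the lower bound on the length of the buffer is necessary.

\appendix

\section{Notation}
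We write $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the supremum norm and $\|\xi\|=(\E|\xi|^2)^{1/2}$. Inside integrals over $S$ we shorten $\ell_Q(s,m_w(s))$ to $\ell_Q(m_w)$. The constant $C\ge1$ may change from line to line, while $C_1$ and $C_2$ are fixed. None of them depends on $n$, $N$, $h$, $\chi$, $\alpha$, $T$ or $B$. Throughout,
\[
\mu=\kappa(1-\gamma)\lambda_P.
\]

\section{Background}
Assumption~\ref{as:actor}(a) gives, for bounded $Q,Q'$ and $m,m'\in\cM$,
\begin{equation}\label{eq:lip}
\begin{gathered}
|\nabla\ell_Q(s,m)|\le K(|Q|_\infty+\tau),\\
|\nabla\ell_Q(s,m)-\nabla\ell_{Q'}(s,m')|\le K|Q-Q'|_\infty+K(|Q|_\infty+\tau)|m-m'|.
\end{gathered}
\end{equation}
In particular, $\ell_Q-\ell_{Q'}$ is Lipschitz in $m$ with constant $K|Q-Q'|_\infty$. We also have $|Q^w|_\infty\le(|c|_\infty+\tau K)/(1-\gamma)$. Every mixture $\eta$ of occupancy measures dominates $(1-\gamma)\rho$, so Assumption~\ref{as:actor}(b) gives
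\begin{equation}\label{eq:cover}
\kappa\int_S|m_w-m_v|^2d\eta\ge\mu|w-v|^2.
\end{equation}
Thus $J(\cdot\,;Q,\eta)$ is $\mu$-strongly convex on $W$ for such $\eta$ and $Q\in\cQ$.

\begin{lemma}[Performance difference]\label{lem:pdl}
For $w,v\in W$,
\[
(1-\gamma)\big(V^w(\rho)-V^v(\rho)\big)=\int_S\big(\ell_{Q^w}(m_w)-\ell_{Q^w}(m_v)\big)\,d^v(ds).
\]
Moreover $|V^w-V^v|_\infty+|Q^w-Q^v|_\infty\le C|w-v|$.
\end{lemma}
\begin{proof}
Let $f$ be the integrand and $u=V^w-V^v$. Since $V^w=\ell_{Q^w}(m_w)$, and likewise for $v$,
\[
u=f+\ell_{Q^w}(m_v)-\ell_{Q^v}(m_v)=f+\gamma P_{\pi_v}u.
\]
Hence $u=\sum_n\gamma^nP_{\pi_v}^nf$, which gives the identity. The Lipschitz bounds follow because $|f|_\infty\le C|w-v|$ by \eqref{eq:lip}.
\end{proof}

\begin{lemma}[The residual controls the gap]\label{lem:gap}
For $w\in W$ and $Q\in\cQ$, with $e=|Q-Q^w|_\infty$,
\[
(1-\gamma)\Delta(w)+\frac\mu4|w-w^\circ|^2\le\frac2\kappa\big(\cG(w,Q)+K^2e^2\big).
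\]
\end{lemma}
\begin{proof}
Put $u=|m_w-m_{w^\circ}|$. By \eqref{eq:lip} and the strong convexity of $\ell_Q$,
\[
\ell_{Q^w}(m_w)-\ell_{Q^w}(m_{w^\circ})\le\big(|\nabla\ell_Q(m_w)|+Ke\big)u-\frac\kappa2u^2\le\frac2\kappa\big(|\nabla\ell_Q(m_w)|^2+K^2e^2\big)-\frac\kappa4u^2.
\]
Integrate against $d^{w^\circ}$, and use Lemma~\ref{lem:pdl} and \eqref{eq:cover}.
\end{proof}

\section{Proof of Lemma \ref{lem:replay}}\label{app:replay}
\begin{proof}
Fix $k$ and put $u=|m_{v^k}-m_{\bar w}|$. Apply Lemma~\ref{lem:pdl} to the pair $(w^t,v^k)$ and replace $Q^{w^t}$ by $\hQ^t$. By \eqref{eq:lip}, this changes the integrand by at most $Ke_t(|w^t-\bar w|+u)$. Therefore
\begin{align*}
(1-\gamma)\big(\Delta(w^t)-\Delta(v^k)\big)&\le J(w^t;\hQ^t,d^{v^k})-J(\bar w;\hQ^t,d^{v^k})+Ke_t|w^t-\bar w|\\
&\quad+\int_S\big(\ell_{\hQ^t}(m_{\bar w})-\ell_{\hQ^t}(m_{v^k})+Ke_tu\big)\,d^{v^k}(ds).
\end{align*}
Average over $t$ with the weights $q_t$, and let $\bar e=\sum_tq_te_t$. As $\ell_Q$ is affine in $Q$, the last integrand becomes $\ell_{\bar Q}(m_{\bar w})-\ell_{\bar Q}(m_{v^k})+K\bar eu$. By the strong convexity of $\ell_{\bar Q}$, this is at most
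\[
\big(|\nabla\ell_{\bar Q}(m_{\bar w})|+K\bar e\big)u-\frac\kappa2u^2\le\frac1\kappa\big(|\nabla\ell_{\bar Q}(m_{\bar w})|^2+K^2\bar e^2\big).
\]
Its integral is at most $\kappa^{-1}(\eact+K^2\sum_tq_te_t^2)$. Finally, average over $k$ with the weights $p_k$, using that $J$ is linear in the state law.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
We analyse a perturbed recursion, which will also cover Algorithm~\ref{alg:sac}. Assumptions~\ref{as:actor} and~\ref{as:curv} are in force. For each $n\in\mathbb Z$, let $(p_{n,k})_{k\in\mathbb Z}$ be deterministic probability weights supported on $k\le n$. Consider
\begin{equation}\label{eq:rec}
w^{n+1}=\mathcal P_W(w^n-hg^n),\qquad g^n=\nabla J(w^n;\hQ^n,\eta_n)+b^n+\xi^n,\qquad\eta_n=\sum_kp_{n,k}d^{w^k}.
\end{equation}
Here $\hQ^n\in\cQ$ and $b^n$ is an arbitrary bias. For some filtration $(\cF_n)$, the iterate $w^n$ is $\cF_n$-measurable, and $\xi^n$ is $\cF_{n+1}$-measurable with $\E[\xi^n|\cF_n]=0$ and $\|\xi^n\|\le\varsigma$.

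For $n<0$ we set $w^n=w^0$, $\hQ^n=\hQ^0$, $\xi^n=0$ and $b^n=-\nabla J(w^0;\hQ^0,d^{w^0})$. Then \eqref{eq:rec} holds for all $n\in\mathbb Z$, and $|b^n|\le C$ for $n<0$. Define
\begin{gather*}
\Delta_n=\Delta(w^n),\qquad X_n=\Delta_n+|w^n-w^\circ|^2+\cG(w^n,\hQ^n),\\
e_n=|\hQ^n-Q^{w^n}|_\infty,\qquad\zeta_{t,n}=\sum_k|p_{t,k}-p_{n,k}|.
\end{gather*}
Note that $0\le\Delta_n\le X_n\le C$. Finally let $\beta=h\mu/2$, which is less than one for small $h$, and write
\[
\av f_n=\sum_{t\le n}\beta(1-\beta)^{n-t}f_t.
\]

\begin{proposition}[The actor outperforms its buffer]\label{prop:step}
There are constants $\vartheta\in(0,1]$ and $C$ such that, for $h\le1/C$ and all $n\in\mathbb Z$,
\begin{align*}
\E\big[(1+2\vartheta)\av\Delta_n+\vartheta X_{n+1}\big]&\le\E\sum_kp_{n,k}\Delta_k+C\,\E\av{\zeta_{\cdot,n}^2X}_n\\
&\quad+C\Big(\eact+h\varsigma^2+\E\big[e_{n+1}^2+\av{e^2+|b|^2}_n\big]\Big).
\end{align*}
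\end{proposition}

\begin{proof}
Fix $n$, drop it from $\av\cdot_n$, and put $q_t=\beta(1-\beta)^{n-t}$. We argue pathwise until the last step. The average $\bar Q=\av\hQ$ is a finite convex combination of critics, so it lies in $\cQ$. Choose $\bar w\in W$ with $\cG(\bar w,\bar Q)\le\eact$.

We freeze the replay law at time $n$, and set
\[
J_t=J(\cdot\,;\hQ^t,\eta_n),\qquad r^t=\nabla J(w^t;\hQ^t,\eta_t)-\nabla J_t(w^t).
\]
Since $|\nabla J(w^t;\hQ^t,d^v)|^2\le\cG(w^t,\hQ^t)\le X_t$ for every $v\in W$,
\begin{equation}\label{eq:r}
|r^t|^2\le\zeta_{t,n}^2X_t,\qquad|g^t|^2\le3\big(X_t+|b^t|^2+|\xi^t|^2\big).
\end{equation}
We also put
\[
Y=\av{|w-\bar w|^2},\qquad Y_+=|w^{n+1}-\bar w|^2,\qquad\cE=\eact+e_{n+1}^2+\av{e^2+|b|^2+|r|^2}.
\]

\emph{Step 1: the distance to $\bar w$ controls the error.} By Lemma~\ref{lem:pdl}, $|\hQ^t-Q^{\bar w}|_\infty\le e_t+C|w^t-\bar w|$ for every $t$. Averaging gives $|\bar Q-Q^{\bar w}|_\infty\le\av e+C\sqrt Y$. By \eqref{eq:lip} and Minkowski's inequality,
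\[
\cG(w^t,\hQ^t)^{1/2}\le\eact^{1/2}+C|w^t-\bar w|+K|\hQ^t-\bar Q|_\infty.
\]
Together with Lemma~\ref{lem:gap}, this yields $X_t\le C(|w^t-\bar w|^2+e_t^2+Y+\cE)$ for every $t$, including $t=n+1$. Moreover $|\bar w-w^\circ|^2\le2Y+2\av X$. Hence, for some constant $C_1$,
\begin{equation}\label{eq:control}
\av X+X_{n+1}+|\bar w-w^\circ|^2\le C_1(Y+Y_++\cE).
\end{equation}

\emph{Step 2: the regret is negative up to error terms.} The projection is non-expansive and $J_t$ is $\mu$-strongly convex. Therefore
\begin{align*}
J_t(w^t)-J_t(\bar w)+\frac\mu2|w^t-\bar w|^2&\le\frac{|w^t-\bar w|^2-|w^{t+1}-\bar w|^2}{2h}+\frac h2|g^t|^2\\
&\quad+(r^t+b^t+\xi^t)\cdot(\bar w-w^t).
\end{align*}
Since $q_t-q_{t-1}=\beta q_t$ and $q_n=\beta$, summation by parts gives
\[
\sum_{t\le n}q_t\big(|w^t-\bar w|^2-|w^{t+1}-\bar w|^2\big)=\beta(Y-Y_+).
\]
The comparator $\bar w$ depends on the noise, so in the noise term we split $\bar w-w^t=(\bar w-w^\circ)+(w^\circ-w^t)$. Let $\mathcal N=\av{\xi\cdot(w^\circ-w)}$. Using $\beta/(2h)=\mu/4$ and the Cauchy--Schwarz inequality,
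\begin{equation}\label{eq:regret}
\sum_{t\le n}q_t\big(J_t(w^t)-J_t(\bar w)\big)\le-\frac\mu4(Y+Y_+)+\frac h2\av{|g|^2}+2\sqrt{\cE Y}+|\av\xi|\,|\bar w-w^\circ|+\mathcal N.
\end{equation}

\emph{Step 3: comparison with the buffer.} Let $\bar\Delta=\sum_kp_{n,k}\Delta_k$. Apply Lemma~\ref{lem:replay} with $v^k=w^k$ and $p_k=p_{n,k}$, and insert \eqref{eq:regret} and \eqref{eq:r}. This gives
\begin{align*}
(1-\gamma)(\av\Delta-\bar\Delta)+\frac\mu4(Y+Y_+)&\le\frac{3h}2\av X+(K+2)\sqrt{\cE Y}+|\av\xi|\,|\bar w-w^\circ|\\
&\quad+C\big(\cE+h\av{|\xi|^2}\big)+\mathcal N.
\end{align*}
Take $h\le\mu/(24C_1)$. By \eqref{eq:control} and Young's inequality, the first three terms on the right sum to at most $\frac\mu8(Y+Y_+)+C(\cE+|\av\xi|^2)$. We absorb the first part into the left side, and bound the remaining $\frac\mu8(Y+Y_+)$ from below by \eqref{eq:control}. The result is
\[
(1-\gamma)(\av\Delta-\bar\Delta)+\frac\mu{8C_1}\big(\av X+X_{n+1}\big)\le C\big(\cE+h\av{|\xi|^2}+|\av\xi|^2\big)+\mathcal N.
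\]
This inequality no longer involves $\bar w$. The $\xi^t$ are martingale differences, so $\E\mathcal N=0$ and $\E|\av\xi|^2\le\varsigma^2\sum_tq_t^2\le\beta\varsigma^2$. Take expectations, and use $\av X\ge\av\Delta$ and \eqref{eq:r}. The claim follows with $\vartheta=\min\{1,\mu/(16C_1)\}$.
\end{proof}

From now on let $U_n=\E\av\Delta_n\ge0$. By the definition of the weights,
\begin{equation}\label{eq:invert}
\E\Delta_n=U_{n-1}+\beta^{-1}(U_n-U_{n-1}).
\end{equation}

\begin{proposition}[Stability under perturbations]\label{prop:master}
Suppose that $p_{n,k}=p_{n-k}$, where $(p_j)_{j\ge0}$ is non-increasing and $p_j\le3\chi e^{-\chi j}$. There is a constant $C_2\ge2$ with the following property. Let $h\le1/C_2$, $\chi\le h/C_2$, $\omega=\chi/C_2$, $\delta\ge0$ and $\Psi_n=e^{-\omega n}+\delta$. If $L<\infty$ and $N\ge0$ satisfy
\[
\eact+h\varsigma^2+\E\big[e_n^2+|b^n|^2\big]\le L\Psi_n\qquad\text{for all integers }n\le N,
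\]
then $\E X_n\le CL\Psi_n$ for all $n\le N$.
\end{proposition}

\begin{proof}
By monotonicity, $\zeta_{t,t+1}=2p_0$, so $\zeta_{t,n}\le6\chi(n-t)$. Monotonicity also gives
\[
\sum_{j\ge0}p_j(U_{n-j}-U_{n-j-1})=p_0U_n+\sum_{j\ge1}(p_j-p_{j-1})U_{n-j}\le3\chi U_n.
\]
Take $C_2$ so large that $3\chi/\beta\le\vartheta$. Then \eqref{eq:invert} yields
\[
\E\sum_kp_{n,k}\Delta_k\le\sum_{j\ge0}p_jU_{n-1-j}+\vartheta U_n.
\]
Let $Z_n=(1+\vartheta)U_n+\vartheta\E X_{n+1}$ and $Z^*=\sup_{n<N}Z_n/\Psi_n$. This supremum is finite, since $Z_n\le C$ and $\Psi_n\ge\Psi_N>0$. Note that $\Psi_{n-j}\le e^{\omega j}\Psi_n$ for $j\ge0$, and that $\omega\le\chi/2\le\beta/2$. For $n<N$, Proposition~\ref{prop:step} therefore gives
\[
\frac{Z_n}{\Psi_n}\le Z^*\Big(\frac1{1+\vartheta}\sum_{j\ge0}p_je^{\omega(j+1)}+C\chi^2\sum_{j\ge0}\beta(1-\beta)^jj^2e^{\omega(j+1)}\Big)+CL.
\]
The inequality $e^u-1\le ue^u$ and the bound on $p_j$ show that the first sum is at most $1+C\omega/\chi$. The second sum is at most $C\beta^{-2}$. Both $\omega/\chi$ and $\chi/\beta$ are at most $C/C_2$, so for large $C_2$ the bracket is at most $1-\vartheta/4$. Hence $Z^*\le4CL/\vartheta$, which proves the claim.
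\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\delta=\eact+\ecrit^2$ and $\xi^n=0$. For $n\ge0$ let
\[
b^n=\nabla J(w^n;\hQ^n,\rho_n)-\nabla J(w^n;\hQ^n,\eta_n).
\]
For (E), take $p_j=\chi(1-\chi)^j$. Then $\rho_n-\eta_n=(1-\chi)^{n+1}(\rho-d^{w^0})$, so $|b^n|\le Ce^{-\chi n}$ for $n\ge0$. For (F), take $p_j=B^{-1}\mathbf 1_{\{j<B\}}$. Then $|b^n|\le C\mathbf 1_{\{n<B\}}$. In both cases Proposition~\ref{prop:master} applies with $L=C$ for every $N$.

For (H), take $p_{n,k}=(n+1)^{-1}$ for $0\le k\le n$, and $p_{n,n}=1$ for $n<0$. For $n\ge0$ we then have $b^n=0$, $\av{|b|^2}_n\le C(1-\beta)^{n+1}$ and $\zeta_{t,n}\le2(n-t)/(n+1)$. Let $Z_n'=(1+2\vartheta)U_n+\vartheta X_{n+1}$. If $\beta(n+1)\ge1$, then Proposition~\ref{prop:step}, \eqref{eq:invert} and the boundedness of $X$ give
\[
Z_n'\le\frac1{(1+2\vartheta)(n+1)}\sum_{k=0}^nZ'_{k-1}+C\Big(\frac1{\beta(n+1)}+\delta\Big).
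\]
Put $\iota=\vartheta/4$ and $\Phi_n=(\beta(n+2))^{-\iota}+\delta$. Comparison with an integral shows that
\[
\frac1{n+1}\sum_{k=0}^n\Phi_{k-1}\le\frac{2^\iota}{1-\iota}\Phi_n\le(1+\vartheta)\Phi_n.
\]
We claim that $Z'_n\le L\Phi_n$ for all $n\ge-1$, for a large constant $L$. When $\beta(n+1)<1$, this follows from $Z_n'\le C$. Otherwise, by induction, $Z_n'\le\big(L\frac{1+\vartheta}{1+2\vartheta}+2C\big)\Phi_n\le L\Phi_n$. Thus $X_n\le C\min\{1,(\beta(n+1))^{-\iota}+\delta\}$, which gives the stated bound.
\end{proof}

\section{Proof of Corollary \ref{cor:opt}}\label{app:cor}
\begin{proof}
We first compare the two approximation errors. For $Q\in\cQ$, the function $m\mapsto\tau\KL(\nu_m|\pi_Q(\cdot|s))$ is non-negative on $\R^M$. By \eqref{eq:gibbs} it differs from $\ell_Q(s,\cdot)$ by a constant, and by \eqref{eq:hess} below its Hessian lies between $0$ and $4\tau I$. A gradient step of length $1/(4\tau)$ cannot make it negative, so
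\[
|\nabla\ell_Q(s,m)|^2\le8\tau^2\KL(\nu_m|\pi_Q(\cdot|s)).
\]
The integral $\int\KL(\pi_w|\pi_Q)\,d\eta$ is continuous and convex in $w$ on the compact set $W$, and affine in $\eta$. By the minimax theorem \citep{fan}, we may exchange $\sup_\eta$ and $\min_w$ in the definition of $\ekl$. Hence $\eact\le8\tau^2\ekl$.

Now let $k_n(s)=\KL(\pi_{w^n}(\cdot|s)|\pi_{\hQ^n}(\cdot|s))$, which is at most $K+2Q_{\max}/\tau$. By strong convexity, $\ell_{\hQ^n}(m_{w^n})-\ell_{\hQ^n}(m)\le|\nabla\ell_{\hQ^n}(m_{w^n})|^2/(2\kappa)$ for all $m\in\cM$. Therefore
\[
(1-\gamma)\int_Sk_n\,d\rho\le\int_Sk_n(s)\,d^{w^n}(ds)\le\ekl+\frac{\cG(w^n,\hQ^n)}{2\kappa\tau}.
\]
The proof of the identity in Lemma~\ref{lem:pdl} applies with $\pi^*$ in place of $\pi_v$, since $\pi^*$ has bounded entropy. Replacing $Q^{w^n}$ by $\hQ^n$, and using \eqref{eq:gibbs} and $\KL(\pi^*|\pi_{\hQ^n})\ge0$, we obtain
\[
(1-\gamma)\big(V^{w^n}(\rho)-V^{\pi^*}(\rho)\big)\le2\ecrit+\tau\int_Sk_n(s)\,d^{\pi^*}(ds)\le2\ecrit+CA_2\Big(\int_Sk_n\,d\rho\Big)^{1/2}.
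\]
Since $A_2\ge1$, Theorem~\ref{thm:main} completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:cycle}}\label{app:cycle}
\begin{proof}
Let $\psi(m)=\E\tanh(m+\sigma Z)$, the mean of $\nu_m$, and let $\psi_0=\psi'(0)$. The function $\psi$ is smooth and odd, with $\psi'>0$. By \eqref{eq:ent} below, $\ell_0(m):=-\tau\Ent(\nu_m)$ satisfies $\ell_0'=2\tau\psi$.

\emph{Step 1: a robust oscillator.} Consider the planar vector field $\mathbf F$ given by
\begin{equation}\label{eq:lienard}
\dot m=z-(m^3-m),\qquad\dot z=-\psi_0\psi(m).
\end{equation}
We use Li\'enard's theorem \citep[\S3.8]{perko}. Let $F$ and $g$ be odd $C^1$ functions with $mg(m)>0$ for $m\ne0$, $\int_0^\infty g=\infty$ and $F'(0)<0$. Suppose that $F$ has a single positive zero, beyond which it increases to infinity. Then the system $\dot m=z-F(m)$, $\dot z=-g(m)$ has exactly one limit cycle, and this cycle is asymptotically stable. These hypotheses hold for \eqref{eq:lienard}. Let $\mathcal C$ be its cycle.

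The only zero of $\mathbf F$ is the origin. Choose $r>0$ such that the closed $2r$-neighbourhood $\mathcal U$ of $\mathcal C$ does not contain it. An asymptotically stable compact set attracts a small neighbourhood uniformly. So there are $r_0\in(0,r)$ and $T_0>0$ such that every solution starting within $r_0$ of $\mathcal C$ always stays within $r$ of $\mathcal C$, and stays within $r_0/2$ after time $T_0$.

Consider a sequence $\mathbf z_{n+1}=\mathbf z_n+h'\widetilde{\mathbf F}(\mathbf z_n)$ starting within $r_0$ of $\mathcal C$, where
\begin{equation}\label{eq:close}
0<h'\le\delta,\qquad\sup_{\mathcal U}|\widetilde{\mathbf F}-\mathbf F|\le\delta.
\end{equation}
As $\mathbf F$ is locally Lipschitz, Gr\"onwall's inequality gives $\delta>0$ such that every such sequence stays within $r_0/2$ of the exact solution for $\lceil T_0/h'\rceil$ steps. It remains in $\mathcal U$ during these steps and ends within $r_0$ of $\mathcal C$. By induction it remains in $\mathcal U$ forever. We also require $\delta\le\frac12\min_{\mathcal U}|\mathbf F|$, so that $|\widetilde{\mathbf F}|\ge\delta$ on $\mathcal U$. It remains to realise such a sequence as SAC.

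\emph{Step 2: a cost profile.} Let $I$ be a compact interval containing $[-1,1]$ and the projection of $\mathcal U$ on the $m$-axis. Let $f_*(m)=m+(\psi(m)+m-m^3)/\psi_0$. We claim that there is $\varphi\in C_c^\infty((-1,1))$ such that $f(m)=\int\varphi\,d\nu_m$ satisfies
\begin{equation}\label{eq:f}
f'(0)=0,\qquad\psi_0\sup_I|f-f_*|\le\delta/2.
\end{equation}
By the Weierstrass theorem, $f_*$ is uniformly approximated on $I$ by polynomials in $m^3$, and these have zero derivative at the origin. Each such polynomial equals $\E p(m+\sigma Z)$ for some polynomial $p$, because Gaussian smoothing preserves degrees and leading coefficients. Multiplying $p$ by a smooth cut-off far from $I$ changes its smoothing by arbitrarily little in $C^1(I)$. To restore the zero derivative, subtract a small multiple of a fixed function in $C_c^\infty(\R)$ whose smoothing has non-zero derivative at the origin. Composing the result with $\tanh^{-1}$ gives $\varphi$.

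\emph{Step 3: the MDP.} Let $\varepsilon>0$ be small and $k=(1-\gamma)/\gamma$. Take $S=\{0,+,-\}$, make $+$ and $-$ absorbing, and set
\begin{gather*}
P(\pm|0,a)=\frac{1\pm a}2,\qquad c(0,a)=0,\qquad c(\pm,a)=\mp2\tau k\varepsilon\varphi(a),\\
\rho(\pm)=\frac{\varepsilon^3}2,\qquad\rho(0)=1-\varepsilon^3,\qquad x(\pm)=(1,0)^\top,\qquad x(0)=(\varepsilon^2,\varepsilon^{3/2})^\top.
\end{gather*}
The features span $\R^2$, so $\lambda_P>0$. Write $m=m_w(\pm)$ and $m_0=m_w(0)$. Then $V^w(\pm)=(\ell_0(m)\mp2\tau k\varepsilon f(m))/(1-\gamma)$. Up to terms that do not depend on $a$,
\[
Q^w(0,a)=-2\tau\varepsilon f(m)\,a,\qquad Q^w(\pm,a)=\mp2\tau k\varepsilon\varphi(a).
\]
Every $Q\in\cQ$ has the same form, with $f(m)$ replaced by some $b$ with $|b|\le|\varphi|_\infty$. Hence $R_\cQ=\mathcal O(\varepsilon)$ whatever the radius of $W$, and $R_\cQ<2\tau$ for small $\varepsilon$. Furthermore,
\begin{equation}\label{eq:grads}
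\nabla\ell_Q(0,m_0)=2\tau\big(\psi(m_0)-\varepsilon b\psi'(m_0)\big),\qquad\nabla\ell_Q(\pm,m)=2\tau\big(\psi(m)\mp k\varepsilon f'(m)\big).
\end{equation}
For small $\varepsilon$ the first expression has a zero in $[-1,1]$, by the intermediate value theorem. By \eqref{eq:f}, the other two vanish at $m=0$. So $\eact=0$ when $W$ is a large enough ball, and (i) holds.

\emph{Step 4: the dynamics.} Put $y=m_0/\varepsilon$, $h'=2\tau\varepsilon^3h$ and
\[
F_\varepsilon(m,y)=(1-\varepsilon^3)\big(f(m)\psi'(\varepsilon y)-\varepsilon^{-1}\psi(\varepsilon y)\big).
\]
By \eqref{eq:grads} with $b=f(m)$, we have $-\nabla J(w;Q^w,\rho)=2\tau\big(\varepsilon F_\varepsilon\,x(0)-\varepsilon^3\psi(m)\,x(+)\big)$. Taking inner products with $x(+)$ and $x(0)/\varepsilon$, the unprojected update becomes
\[
m\leftarrow m+h'\big(F_\varepsilon-\psi(m)\big),\qquad y\leftarrow y+h'\big((1+\varepsilon)F_\varepsilon-\varepsilon\psi(m)\big).
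\]
As $\varepsilon\to0$, $F_\varepsilon\to\psi_0(f(m)-y)$ locally uniformly. Let $z=\psi_0(m-y)$, so that $w\mapsto(m,z)$ is a linear bijection. In these coordinates the update is an Euler step of size $h'$ for a field $\widetilde{\mathbf F}$. As $\varepsilon\to0$, this field converges uniformly on $\mathcal U$ to
\[
\big(z+\psi_0(f(m)-m)-\psi(m),\ -\psi_0\psi(m)\big)=\mathbf F(m,z)+\big(\psi_0(f-f_*)(m),\ 0\big).
\]
By \eqref{eq:f}, we can fix $\varepsilon$ so that \eqref{eq:close} holds for all small $h$. Enlarge $W$ so that it contains the preimage of $\mathcal U$. By Step~1, if the initial point is within $r_0$ of $\mathcal C$, the projection is never active and the iterates stay in $\mathcal U$. Each step has length at least $h'\delta$, so they do not converge.

Finally, let $\widetilde w$ have $m=0$, and let its $m_0$ be the zero of the first expression in \eqref{eq:grads} with $b=f(0)$. Then $\cG(\widetilde w,Q^{\widetilde w})=0$. By Lemma~\ref{lem:gap}, every minimiser $w^\circ$ equals $\widetilde w$. The field $\widetilde{\mathbf F}$ vanishes at this point, so it lies outside $\mathcal U$. The continuous function $\Delta$ therefore has a positive minimum on $\mathcal U$, which proves (ii).
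\end{proof}

\section{Proof of Theorem \ref{thm:sampled}}\label{app:sampled}
\begin{proof}
Let $\mathcal H_n$ be the history before episode $n$, which determines $w^n$ and $\theta^n$. Let $\cF_n$ be generated by $\mathcal H_n$ and that episode. When the constant in the statement is large, its conditions imply that $h\le\min\{\alpha,1/C_2\}$, that $\chi:=1/B\le h/C_2$, and that $T/B$ is small. Put
\[
\delta=\alpha+\frac{\log B}B+\eact+\ebell^2,\qquad\omega=\frac1{C_2B},\qquad\Psi_n=e^{-\omega n}+\delta.
\]
Note that $\Psi_n\ge e^{-1}$ for $n\le2B$.

\emph{Step 1: uniform concentration of the buffer.} For $o=(s,a,s')$ and $u=(w,\theta,\bar\theta)\in W\times\Theta^2$, let
\[
f(o,u)=\Big(x(s)\nabla\ell_{Q_\theta}(s,m_w(s)),\ \big(Q_\theta(s,a)-c(s,a)-\gamma\ell_{Q_{\bar\theta}}(s',m_w(s'))\big)\phi(s,a)\Big).
\]
These are the mean actor and critic directions when $o$ is replayed. By Assumption~\ref{as:actor}(a), $f$ is bounded and Lipschitz in $u$, uniformly in $o$. For $n\ge B$ define
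\[
\Gamma_n=\sup_u\Big|\frac1B\sum_{k=n-B+1}^n\big(f(o_k,u)-\E[f(o_k,u)|\mathcal H_k]\big)\Big|.
\]
For fixed $u$, each coordinate of this average is sub-Gaussian with variance proxy $C/B$, by the Azuma--Hoeffding inequality. Restricting $u$ to a $B^{-1}$-net with at most $(CB)^{d+2d'}$ points changes $\Gamma_n$ by at most $C/B$. A union bound over the net gives
\begin{equation}\label{eq:Gamma}
\|\Gamma_n\|^2\le C\frac{\log B}B\le C\delta.
\end{equation}
Since this bound is uniform in $u$, it applies at the current parameters, although they depend on the stored data.

\emph{Step 2: the actor.} Let $g^n$ be the stochastic gradient used at iteration $n$. The actor update has the form \eqref{eq:rec} with $\hQ^n=Q^{w^n}$, $p_j=B^{-1}\mathbf 1_{\{j<B\}}$ and
\[
\xi^n=g^n-\E[g^n|\cF_n],\qquad b^n=\E[g^n|\cF_n]-\nabla J(w^n;Q^{w^n},\eta_n).
\]
Thus $e_n=0$, $\varsigma=K_0$ and $|b^n|\le C$. Write $\widehat e_n=|Q_{\theta^n}-Q^{w^n}|_\infty$, which is at most $C$. By \eqref{eq:lip},
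\begin{equation}\label{eq:bias}
|b^n|\le\Gamma_n+K\widehat e_n\qquad(n\ge B).
\end{equation}
Fix $N$, and let $L=1+\sup_{n\le N}\|b^n\|^2/\Psi_n$, which is finite. Proposition~\ref{prop:master} gives
\begin{equation}\label{eq:XL}
\E X_n\le CL\Psi_n\qquad(n\le N).
\end{equation}
It therefore suffices to prove that $L\le C$.

Let $t$ be a multiple of $T$ with $B\le t\le N$. For $t\le j\le N$, \eqref{eq:XL} shows that
\[
\|\E[g^j|\cF_j]\|\le(\E X_j)^{1/2}+\|b^j\|\le\bar g:=C\sqrt{L\Psi_t}.
\]
Using non-expansiveness of the projection and conditioning on $\cF_j$,
\[
\|w^{j+1}-w^t\|^2\le\big(\|w^j-w^t\|+h\bar g\big)^2+h^2K_0^2.
\]
By induction, $\|w^n-w^t\|\le h\bar g(n-t)+hK_0\sqrt{n-t}$. Put $L'=1+hT\sqrt L$. Since $h^2T\le h\le\delta$,
\begin{equation}\label{eq:disp}
\|w^n-w^t\|\le CL'\sqrt{\Psi_t}\qquad\text{for }t\le n\le\min\{t+T,N\}.
\end{equation}

\emph{Step 3: the critic.} The target network equals $\theta^t$ during iterations $t,\dots,t+T-1$. Choose an $\mathcal H_t$-measurable $\theta^+\in\Theta$ with $|Q_{\theta^+}-\mathcal B^{w^t}Q_{\theta^t}|_\infty\le\ebell$. Such a selection exists because the quantity minimised is jointly continuous and $\Theta$ is compact.

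Let $t\le n<\min\{t+T,N\}$, and let $\mathfrak m_n(ds,da)=B^{-1}\sum_{k=n-B+1}^n\pi_{w^k}(da|s)d^{w^k}(ds)$. By Assumption~\ref{as:sampled}(b),
\[
\Sigma_n:=\int\phi\phi^\top d\mathfrak m_n\succeq\lambda I,\qquad\lambda:=(1-\gamma)\lambda_\phi\le1.
\]
The TD direction at iteration $n$ has second moment at most $C$. Its conditional mean given $\cF_n$ is within $\Gamma_n$ of $\int(Q_{\theta^n}-\mathcal B^{w^n}Q_{\theta^t})\phi\,d\mathfrak m_n$. This mean therefore equals $\Sigma_n(\theta^n-\theta^+)$ plus an error of size at most $\Gamma_n+\ebell+C|w^n-w^t|$. Expanding the square, and using Young's inequality, \eqref{eq:Gamma} and \eqref{eq:disp}, we get
\[
\|\theta^{n+1}-\theta^+\|^2\le(1-\alpha\lambda)\|\theta^n-\theta^+\|^2+C\alpha L'^2\Psi_t.
\]
Hence, for $t\le n\le\min\{t+T,N\}$,
\[
\|\theta^n-\theta^+\|\le e^{-\alpha\lambda(n-t)/2}\|\theta^t-\theta^+\|+CL'\sqrt{\Psi_t}.
\]
The operator $\mathcal B^{w^t}$ is a $\gamma$-contraction with fixed point $Q^{w^t}$, so $|Q_{\theta^+}-Q^{w^t}|_\infty\le\ebell+\gamma\widehat e_t$. Together with Assumption~\ref{as:sampled}(b) and Lemma~\ref{lem:pdl}, this gives
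\begin{gather*}
\lambda_\phi^{1/2}|\theta^t-\theta^+|\le|Q_{\theta^t}-Q_{\theta^+}|_\infty\le2\widehat e_t+\ebell,\\
\widehat e_n\le|\theta^n-\theta^+|+\ebell+\gamma\widehat e_t+C|w^n-w^t|.
\end{gather*}
Combining the last three inequalities with \eqref{eq:disp},
\begin{equation}\label{eq:critic}
\|\widehat e_n\|\le\big(\gamma+Ce^{-\alpha\lambda(n-t)/2}\big)\|\widehat e_t\|+CL'\sqrt{\Psi_t}.
\end{equation}

\emph{Step 4: closing the loop.} Recall that $\Psi_t\le e^{\omega T}\Psi_{t+T}$. When $\alpha T$ is large and $T/B$ is small, we have $e^{\omega T/2}(\gamma+Ce^{-\alpha\lambda T/2})\le(1+\gamma)/2$. Then \eqref{eq:critic} with $n=t+T\le N$ gives
\[
\frac{\|\widehat e_{t+T}\|}{\sqrt{\Psi_{t+T}}}\le\frac{1+\gamma}2\,\frac{\|\widehat e_t\|}{\sqrt{\Psi_t}}+CL'.
\]
For $n\le2B$ we trivially have $\|\widehat e_n\|\le C\sqrt{\Psi_n}$, and the interval $[B,2B]$ contains a multiple of $T$. Iterating from there, and using \eqref{eq:critic} between multiples of $T$, we find $\|\widehat e_n\|\le CL'\sqrt{\Psi_n}$ for all $0\le n\le N$. By \eqref{eq:Gamma}, \eqref{eq:bias} and the bound $|b^n|\le C$ for $n<B$,
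\[
\sqrt L\le CL'=C\big(1+hT\sqrt L\big).
\]
If $hT\le1/(2C)$, then $L\le4C^2$. The theorem now follows from \eqref{eq:XL}.
\end{proof}

\section{Auxiliary results}\label{app:aux}
\subsection{Proof of Lemma \ref{lem:examples}}
\begin{proof}
(i) Write $u_i=\bar u_i+\sigma_iZ_i$ and $a=\tanh u$. By a change of variables,
\begin{equation}\label{eq:ent}
\log\frac{d\nu_m}{d\Lambda}(a)=\text{const}-\frac{|Z|^2}2-\sum_i\log\sigma_i+2\sum_i\log\cosh u_i.
\end{equation}
This gives the bounds on the entropy and on the second moment in Assumption~\ref{as:actor}(a). The bounds on $\int f\,d\nu_m$ follow by differentiating the Gaussian density under the integral, since $\sigma$ is bounded away from zero on $\cM$.

By \eqref{eq:ent}, $\ell_Q(s,m)=\E F(u)-\tau\sum_i\log\sigma_i+\text{const}$, where $F(u)=Q(s,\tanh u)+2\tau\sum_i\log\cosh u_i$. As in \citet{zv}, the chain rule gives $\nabla^2F=D^{1/2}(\mathcal TQ+2\tau I)D^{1/2}$, so that
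\begin{equation}\label{eq:hess}
(2\tau-R_\cQ)D(a)\preceq\nabla^2F(u)\preceq4\tau I.
\end{equation}
Since $-\log$ is convex, the second derivative of $\ell_Q(s,\cdot)$ in a direction $(\bar u',\sigma')$ is at least
\[
(2\tau-R_\cQ)\sum_i\E\big[(1-a_i^2)(\bar u_i'+\sigma_i'Z_i)^2\,\mathbf 1_{\{|Z_i|\le1\}}\big].
\]
On $\{|Z_i|\le1\}$, the factor $1-a_i^2$ is bounded below by a positive constant, uniformly on $\cM$. After replacing it by that constant, the cross term vanishes by symmetry. This proves strong convexity, and the case of fixed $\sigma$ corresponds to $\sigma'=0$.

For the last claim, note that $(\mathcal TQ)_{ii}=\partial_i((1-a_i^2)\partial_iQ)$. Thus $(1-a_i^2)\partial_iQ$ is $2\tau$-Lipschitz in $a_i$. Its limits at $a_i=\pm1$ are zero, since otherwise $Q$ would be unbounded. It follows that
\[
\big|\partial_{\bar u_i}\ell_Q-2\tau\E a_i\big|=\big|\E[(1-a_i^2)\partial_iQ]\big|\le2\tau\E[1-|a_i|].
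\]
So $\partial_{\bar u_i}\ell_Q$ has the sign of $\bar u_i$ once $|\bar u_i|$ exceeds a threshold depending only on $\sigma_i$.

(ii) The integral $\int f\,d\nu_m$ is affine in $m$, and the masses are bounded below on $\cM$. The Hessian of $-\Ent(\nu_m)$ is $\diag(1/m_j)+(1-\sum_jm_j)^{-1}\mathbf 1\mathbf 1^\top\succeq I$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:lower}}
\begin{proof}
We use $\psi$ and $\ell_0$ from Appendix~\ref{app:cycle}. Let $M=1$ and $S=\{0,+,-\}$, with $+$ and $-$ absorbing and $\rho$ uniform. Set
\[
c(0,a)=0,\qquad c(\pm,a)=\pm1,\qquad P(\pm|0,a)=\frac{1\pm\iota a}2.
\]
The two MDPs have $\iota=\iota_0/\sqrt N$ and $\iota=-\iota_0/\sqrt N$, for a small constant $\iota_0\in(0,\frac14]$. Take $x(0)=1$, $x(\pm)=0$ and $W=\cM=[-1,1]$.

The function $Q^w$ does not depend on $w$, and we let $\cQ$ consist of this function alone. It is constant in $a$ at the absorbing states, and it is affine with slope $\gamma\iota/(1-\gamma)$ at state $0$. Also
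\[
V^w(\rho)=\text{const}+\frac13\Big(\ell_0(w)+\frac{\gamma\iota}{1-\gamma}\psi(w)\Big).
\]
For small $\iota_0$ we have $R_\cQ\le\tau$ and the minimiser is interior, so $\eact=0$. Let
\[
\phi=2^{-1/2}\big(\mathbf 1_{\{s=0\}},\,a\mathbf 1_{\{s=0\}},\,\mathbf 1_{\{s=+\}},\,\mathbf 1_{\{s=-\}}\big),\qquad\Theta=\Big\{\theta:|Q_\theta|_\infty\le\frac{1+\tau K}{1-\gamma}\Big\}.
\]
Then $\ebell=0$, and Assumption~\ref{as:sampled} holds with constants independent of $N$.

If $\iota w\ge0$, then $V^w(\rho)\ge V^0(\rho)$. The derivative of $w\mapsto V^w(\rho)$ at zero is a fixed non-zero multiple of $\iota$, and its second derivative is bounded. Hence $\Delta(w)\ge\Delta(0)\ge\iota^2/C$ whenever $\iota w\ge0$.

Each episode contains at most one transition from state $0$, and the other transitions are the same in both MDPs. For any action $a$, the relative entropy between the two transition laws at state $0$ is $\iota a\log\frac{1+\iota a}{1-\iota a}\le4\iota^2$. By the chain rule and Pinsker's inequality, the two laws of $\widehat w$ assign probabilities within $\sqrt2\,\iota_0\le\frac12$ of each other to every event. In one of the two MDPs, therefore, $\iota\widehat w\ge0$ with probability at least $\frac14$. In that MDP, $\E\Delta(\widehat w)\ge\iota_0^2/(4CN)$.
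\end{proof}

\end{document}
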